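# Stable $RH_\infty$-Approximation of Unstable Descriptor Systems with Mirrored Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best stable $RH_\infty$-approximation of an unstable system may have poles arbitrarily close to the imaginary axis. We ask how much accuracy is lost if the new poles are prescribed, for instance as the mirror images of the unstable ones. For continuous-time descriptor systems without imaginary eigenvalues we prove that mirrored poles, with a numerator fitted in the uniform norm, lose at most a factor $8$. This holds for every order, every pole configuration and any number of inputs and outputs, and $8$ is best possible. With one input or one output the order does not increase. For other prescribed poles with mismatch at most $\delta<1$, measured by one Gramian inequality, the sharp factor is $8(1+\delta)/(1-\delta)^2$. The approximation is constructed from finitely many all-pass extensions.

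## 1 Introduction

Consider a real descriptor system
$$E\dot x=Ax+Bu,\qquad y=Cx+Du$$
whose pencil has no imaginary eigenvalues. Köhler [6] determined its best stable approximations in $RH_2$ and $RH_\infty$, in order to repair reduced models that have become unstable, for example through round-off. The $RH_2$-solution deletes the antistable part. The $RH_\infty$-solution replaces it, and its error is the greatest Hankel singular value $\sigma_1$ of that part.

Both solutions have a drawback. With $k$ unstable poles, the uniform error of the first can approach $2k\sigma_1$. The second creates poles which may lie arbitrarily close to the imaginary axis, even if the unstable poles are far from it (see Section 4). Its stability is then fragile again. So we ask: *how close to $\sigma_1$ can one get if the new poles are fixed in advance?*

The obvious candidates are the mirror images $-\bar\lambda$ of the unstable poles $\lambda$. Reflecting poles is a standard device in vector fitting [5] and in the post-processing of Loewner and AAA models; see [2, Section 3.3] for an overview. We know of no bound that compares it with the optimum uniformly in the system. The closest earlier result belongs to function theory. Vinogradov [7] showed that on an interpolating sequence, with Blaschke product $\theta$, all bounded data are interpolated by bounded functions of the model space $K_{\theta^2}$ (see also [3, Section 1]). For a scalar system this amounts to a bound for mirrored poles, with a constant that depends on the separation of the poles.

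We show that mirrored poles always admit an error of at most $8\sigma_1$, with a strictly proper correction, and that no smaller constant works. We also find the sharp bound for other prescribed poles in terms of their mismatch $\delta<1$. If the mirrored poles are repeated $\ell$ times, the factor tends to $1$ as $\ell\to\infty$, uniformly in the system. Two restrictions should be noted. The numerator must be fitted in the uniform norm. With $m$ inputs and $p$ outputs, the new part may have up to $\min(p,m)$ times the order of the antistable part.

Our starting point is Glover's all-pass extension [4], which also underlies [6]. It has the wrong stable poles. We correct this by a second extension, correct that by a third, and so on. The main new fact is that the pole mismatch grows in each step at most by the addition law of $\tanh$. With a suitable choice of levels the errors then telescope to exactly $8\sigma_1$.

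Section 2 collects notation and auxiliary results. Section 3 states the problem, proves the bound and shows that it is sharp. Section 4 contains the algorithm, examples and a consequence for inner functions.

## 2 Preliminaries

As in [6], $\mathbb S^0_{n,p,m}$ denotes the descriptor systems of order $n$ with $m$ inputs, $p$ outputs and no imaginary eigenvalues. The stable systems form $\mathbb S^+_{n,p,m}$, and the antistable ones with regular $E$ form $\mathbb S^-_{n,p,m}$. The transfer function of $S$ is $\mathcal G(S)$. We put $G^\sim(s):=G(-\bar s)^*$, and $W[x]:=x^*Wx$ for Hermitian $W$. All data are real unless stated otherwise. Lemmas 2.4 and 2.6 and Results 3.1–3.4 hold with the same proofs for complex data.

A triple $(A,B,C)$ is *antistable* if $\sigma(A)\subseteq\mathbb C_{>0}$. Its *Gramians* are the solutions $P,Q\ge0$ of
$$AP+PA^*=BB^*,\qquad A^*Q+QA=C^*C. \tag{2.1}$$
They are the negatives of those in [6]. The number $\sigma_1(G):=\sqrt{\max\sigma(PQ)}$ depends only on $G(s)=C(sI-A)^{-1}B$ [6, Lemma 3.6]. A system $(E,A,B,C,0)\in\mathbb S^-_{n,p,m}$ is identified with the triple $(E^{-1}A,E^{-1}B,C)$.

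**Theorem 2.1** ([6, Theorems 3.1, 3.2, 3.16]). *Every $S\in\mathbb S^0_{n,p,m}$ is equivalent to a sum $S_+\oplus S_-$ of a system $S_+\in\mathbb S^+_{n_+,p,m}$ and a strictly proper $S_-\in\mathbb S^-_{n_-,p,m}$. The system $S_+$ is an optimal $RH_2$-approximation of $S$. The least $L_\infty$-error of a stable approximation of $S$ is $\sigma_1:=\sigma_1(\mathcal G(S_-))$.*

**Theorem 2.2** ([4, Section 9]). *If $G$ is the transfer function of an antistable triple of order $k$, then $\|G\|_\infty\le2k\,\sigma_1(G)$.*

**Definition 2.3.** A monic polynomial $q$ of degree $r$ is *stable* if its zeros lie in $\mathbb C_{<0}$. For such $q$ we set
$$\Theta:=(-1)^r\,q^\sim/q,\qquad \mathcal F_q:=\{M/q;\ M\text{ a }p\times m\text{ matrix polynomial},\ \deg M\le r\}.$$

Thus $\Theta$ is a product of factors $(s-\mu)/(s+\bar\mu)$ with $\operatorname{Re}\mu>0$. It satisfies $\Theta\Theta^\sim=1$ and $\Theta(\infty)=1$.

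**Lemma 2.4.** *Let $(A,B,C)$ be antistable with transfer function $G$.*

(a) *If $p=m$ and $F\in\mathcal F_q$, then $\Theta F^\sim\in\mathcal F_q$.*

(b) *The function $\Theta(s)G(s)-C(sI-A)^{-1}\Theta(A)B$ lies in $\mathcal F_q$ and vanishes at infinity.*

(c) *If $W\ge0$ and $A^*W+WA\ge0$, then $\Theta(A)^*W\Theta(A)\le W$.*

*Proof.* Part (a) follows from $\Theta(M/q)^\sim=(-1)^rM^\sim/q$. For (b), note that $(sI-A)^{-1}\big(q^\sim(s)q(A)-q(s)q^\sim(A)\big)$ is a polynomial in $s$ of degree less than $r$. For (c), it suffices to treat one factor of $\Theta$, and
$$W[(A+\bar\mu I)x]-W[(A-\mu I)x]=2\operatorname{Re}\mu\cdot(A^*W+WA)[x]\ge0.\qquad\square$$

**Definition 2.5.** The *mismatch* of a stable polynomial $q$ and an antistable triple is the least $\delta\ge0$ with
$$\Theta(A)^*Q\,\Theta(A)\le\delta^2Q.$$
A function $G$ is *of type $(\sigma,d)$* with respect to $q$ if it is realized by an antistable triple with
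$$P\le\sigma I,\qquad Q\le\sigma I,\qquad\|\Theta(A)\|_2\le d. \tag{2.2}$$

By Lemma 2.4(c) we always have $\delta\le1$. We call $q$ the *mirror polynomial* of $A$ if $q^\sim$ is, up to sign, the minimal polynomial of $A$. In this case $\Theta(A)=0$ and $\delta=0$.

**Lemma 2.6.** (a) *A function of type $(\sigma,d)$ has a minimal realization satisfying (2.2).*

(b) *The transfer function $G$ of an antistable triple with mismatch $\delta$ is of type $(\sigma_1(G),\delta)$.*

*Proof.* Let $\mathcal R$ be the reachable subspace and $\mathcal N=\ker Q$ the unobservable one. Split the state space orthogonally into $\mathcal R\cap\mathcal N$, its complement $\mathcal V$ in $\mathcal R$, and $\mathcal R^\perp$. Then $A$ is block upper triangular. If $V$ is an isometry onto $\mathcal V$, then $(A_1,B_1,C_1):=(V^*AV,V^*B,CV)$ is a minimal realization of $G$. Its Gramians are $P_1=V^*PV$ and $Q_1=V^*QV$, and $\Theta(A_1)=V^*\Theta(A)V$. This proves (a).

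The vectors $\Theta(A)Vx$ and $V\Theta(A_1)x$ differ by an element of $\ker Q$. Hence $Q_1[\Theta(A_1)x]\le\delta^2Q_1[x]$. In coordinates with $Q_1=\sigma_1(G)I$ we get $P_1\le\sigma_1(G)I$ and $\|\Theta(A_1)\|_2\le\delta$. $\square$

## 3 Stable approximations with prescribed poles

### 3.1 Problem statement

> **Approximation-Problem.** Let $S\in\mathbb S^0_{n,p,m}$ and let $q$ be stable. Among the systems $\widetilde S$ with $\mathcal G(\widetilde S)\in\mathcal G(S_+)+\mathcal F_q$, how small can $\|\mathcal G(S)-\mathcal G(\widetilde S)\|_\infty$ be made in comparison with $\sigma_1$?

The stable part is kept, and the new poles are zeros of $q$. With $G=\mathcal G(S_-)$ the least error is
$$e_q(G):=\min_{F\in\mathcal F_q}\|G-F\|_\infty\ \ge\ \sigma_1 .$$
The answer is given in Theorems 3.5 and 3.7.

Appending zero rows or columns to $G$ changes neither $A$ nor the Gramians. So we may assume $p=m$ in the construction and delete these rows or columns at the end.

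### 3.2 All-pass extensions

The first lemma is Glover's all-pass extension [4, Theorem 6.3], written for arbitrary coordinates. We include the verification because we need the formulas for the Gramians.

**Lemma 3.1.** *Let $p=m$. Let $(A,B,C)$ be a minimal antistable realization of $G$ with $\sigma_1(G)<1$. Set*
$$R:=I-PQ,\qquad \widetilde B:=R^{-1}(B-PC^*),\qquad \widetilde C:=B^*Q-C,\qquad \widetilde A:=A-\widetilde BC. \tag{3.1}$$
*Then $(\widetilde A,\widetilde B,\widetilde C)$ is antistable with Gramians*
$$\widetilde P=(P^{-1}-Q)^{-1},\qquad \widetilde Q=(Q^{-1}+\widetilde P)^{-1}.$$
*Its transfer function $\widetilde G$ satisfies $\|I+G+\widetilde G^\sim\|_\infty=1$.*

*Proof.* The matrices $\widetilde P$ and $\widetilde Q$ are positive definite, and $\widetilde P=R^{-1}P$, $\widetilde Q=QR$. From (2.1) we obtain
$$R\widetilde A=A+PA^*Q-BC=AR+B\widetilde C. \tag{3.2}$$
Multiply the first expression for $R\widetilde A$ by $P$ from the right and add the adjoint. Then do the same with $Q$ from the left. This gives
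$$R(\widetilde A\widetilde P+\widetilde P\widetilde A^*)R^*=(B-PC^*)(B-PC^*)^*,\qquad \widetilde Q\widetilde A+\widetilde A^*\widetilde Q=\widetilde C^*\widetilde C.$$
So both Lyapunov equations hold. Suppose $v^*\widetilde A=\lambda v^*$ with $v\ne0$ and $\operatorname{Re}\lambda\le0$. The first equation gives $\widetilde B^*v=0$. Then $v^*A=\lambda v^*$, which is impossible.

The function $U:=I+G+\widetilde G^\sim$ equals $I+C_e\Psi B_e$ with $\Psi(s)=(sI-A_e)^{-1}$ and
$$A_e=\begin{pmatrix}A&0\\0&-\widetilde A^*\end{pmatrix},\qquad B_e=\begin{pmatrix}B\\ \widetilde C^*\end{pmatrix},\qquad C_e=\begin{pmatrix}C&-\widetilde B^*\end{pmatrix}.$$
By (3.1) and (3.2), the matrix $P_e:=\begin{pmatrix}P&-R\\-R^*&-\widetilde Q\end{pmatrix}$ satisfies $A_eP_e+P_eA_e^*=B_eB_e^*$ and $P_eC_e^*=B_e$. Hence $\Psi B_eB_e^*\Psi^\sim=-P_e\Psi^\sim-\Psi P_e$, and $UU^\sim=I$ follows. $\square$

The next theorem controls how far the extension moves the poles.

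**Theorem 3.2.** *Let $p=m$, and let $G$ be of type $(\rho,d)$ with $0<\rho<1$ and $0\le d<1$. Then the function $\widetilde G$ of Lemma 3.1 is of type $(\rho,d')$, where*
$$d':=\frac{d+\rho}{1+d\rho}.$$

*Proof.* The formulas (3.1) are compatible with changes of coordinates. By Lemma 2.6(a) we may therefore assume that the minimal realization satisfies $P,Q\le\rho I$ and $\|\Theta(A)\|_2\le d$. Put $T:=\Theta(A)$, $\widetilde T:=\Theta(\widetilde A)$ and $Z:=\widetilde P^{-1}$.

*Step 1: a joint contraction.* Let
$$\widehat A:=\begin{pmatrix}A&0\\ \widetilde BC&\widetilde A\end{pmatrix},\qquad W:=\begin{pmatrix}Q&0\\0&Z\end{pmatrix}.$$
Since $\widetilde A^*Z+Z\widetilde A=Z\widetilde B\widetilde B^*Z$, we have
$$\widehat A^*W+W\widehat A=\begin{pmatrix}C&\widetilde B^*Z\end{pmatrix}^*\begin{pmatrix}C&\widetilde B^*Z\end{pmatrix}\ge0.$$
Because $\widetilde BC=A-\widetilde A$, the matrix $\widehat A$ maps $(x,x+w)$ to $(Ax,Ax+\widetilde Aw)$. So $\Theta(\widehat A)$ maps it to $(Tx,Tx+\widetilde Tw)$. Lemma 2.4(c) yields
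$$Q[Tx]+Z[Tx+\widetilde Tw]\le Q[x]+Z[x+w]\qquad\text{for all }x,w. \tag{3.3}$$

*Step 2: elimination of $x$.* For $0\le\mu<\infty$ put $Y_\mu:=(Q+\mu I)^{-1}+\widetilde P$, and put $Y_\infty:=\widetilde P$. Completing the square gives the parallel sum formula [1]
$$Y_\mu^{-1}[w]=\min_x\big((Q+\mu I)[x]+Z[x+w]\big)\qquad(\mu<\infty).$$
If $d>0$, add $d^{-1}\|Tx\|^2\le d\|x\|^2$ to (3.3) and minimize over $x$. This gives
$$Y_{1/d}^{-1}[\widetilde Tw]\le Y_d^{-1}[w]. \tag{3.4}$$
If $d=0$, then $T=0$, and (3.4) with $1/d=\infty$ follows directly from (3.3).

*Step 3: a monotone family.* Let $c_\mu:=(\rho+\mu)/(1+\rho\mu)$. This function increases from $c_0=\rho$ to $c_\infty=1/\rho$, and $c_d=d'$, $c_{1/d}=1/d'$. Put $N_\mu:=c_\mu Y_\mu$ and
$$\Delta:=\rho(I-\rho Q)^{-1}-\widetilde P.$$
We have $\Delta\ge0$, because $\widetilde P^{-1}=P^{-1}-Q\ge\rho^{-1}I-Q>0$. A direct computation shows
$$N_\mu=(\rho+\mu)(Q+\mu I)^{-1}(I-\rho Q)^{-1}-c_\mu\Delta .$$
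The first term is nonincreasing in $\mu$ since $0<Q\le\rho I$. The second is nonincreasing since $c_\mu$ increases. With $N:=N_d$ we conclude
$$\rho^{-1}\widetilde P=N_\infty\le N_{1/d}\le N\le N_0=\rho\,\widetilde Q^{-1}. \tag{3.5}$$
By (3.4) and (3.5),
$$N^{-1}[\widetilde Tw]\le N_{1/d}^{-1}[\widetilde Tw]=d'\,Y_{1/d}^{-1}[\widetilde Tw]\le d'\,Y_d^{-1}[w]=d'^{\,2}N^{-1}[w].$$
Together with (3.5), this shows that the realization $(N^{-1/2}\widetilde AN^{1/2},\,N^{-1/2}\widetilde B,\,\widetilde CN^{1/2})$ of $\widetilde G$ satisfies (2.2) with the pair $(\rho,d')$. $\square$

### 3.3 Near-optimal $RH_\infty$-approximations

The stable function $\widetilde G^\sim$ has the wrong poles. We now show that correcting them is a smaller problem of the same kind.

**Lemma 3.3.** *Let $p=m$. Let $\widetilde G$ be of type $(\sigma,d)$ with $d>0$, realized by $(\widetilde A,\widetilde B,\widetilde C)$. Suppose that $\|\gamma I+G+\widetilde G^\sim\|_\infty\le\gamma$. Set*
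$$G'(s):=\widetilde C(sI-\widetilde A)^{-1}\Theta(\widetilde A)\widetilde B,\qquad \Phi:=\Theta\widetilde G-G'.$$
*Then $G'$ is of type $(d\sigma,d)$. For every $F'\in\mathcal F_q$ the function*
$$F:=-\gamma I-\Theta\,(\Phi+F')^\sim \tag{3.6}$$
*lies in $\mathcal F_q$ and satisfies*
$$\|G-F\|_\infty\le\gamma+\|G'-F'\|_\infty,\qquad F(\infty)=-\gamma I-F'(\infty)^*.$$

*Proof.* Take a realization of $\widetilde G$ satisfying (2.2). The Gramians of $(\widetilde A,\Theta(\widetilde A)\widetilde B,\widetilde C)$ are $\Theta(\widetilde A)\widetilde P\,\Theta(\widetilde A)^*\le d^2\sigma I$ and $\widetilde Q\le\sigma I$. Multiply the input matrix by $d^{-1/2}$ and the output matrix by $d^{1/2}$. Then both Gramians are at most $d\sigma I$.

Lemma 2.4(a),(b) give $F\in\mathcal F_q$ and its value at infinity. Since $\widetilde G^\sim=\Theta(G'+\Phi)^\sim$, we have
$$G-F=(\gamma I+G+\widetilde G^\sim)-\Theta\,(G'-F')^\sim.\qquad\square$$

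**Theorem 3.4.** *Let $G$ be of type $(\sigma,d)$ with $d<1$. Then there is $F\in\mathcal F_q$ with $F(\infty)=0$ and*
$$\|G-F\|_\infty\le\frac{8(1+d)}{(1-d)^2}\,\sigma .$$

*Proof.* We may assume $p=m$ and $\sigma>0$. Let $k$ be the McMillan degree of $G$. Define $\tau_0:=\sigma$ and
$$t_j:=\frac{1+d}{1-d}+\frac j2,\qquad d_j:=\frac{t_j-1}{t_j+1},\qquad \gamma_j:=(4t_j+1)\tau_j,\qquad \tau_{j+1}:=d_{j+1}\tau_j. \tag{3.7}$$
We construct functions $G_j$ of type $(\tau_j,d_j)$ and degree at most $k$, starting with $G_0:=G$.

The function $G_j/\gamma_j$ is of type $(\rho,d_j)$ with $\rho=1/(4t_j+1)$. The number $d'$ of Theorem 3.2 satisfies
$$\frac{1+d'}{1-d'}=\frac{1+d_j}{1-d_j}\cdot\frac{1+\rho}{1-\rho}=t_j\,\frac{4t_j+2}{4t_j}=t_{j+1},$$
so $d'=d_{j+1}$. Apply Lemma 3.1 and Theorem 3.2 to $G_j/\gamma_j$ and multiply the result by $\gamma_j$. We obtain $\widetilde G_j$ of type $(\tau_j,d_{j+1})$ with $\|\gamma_jI+G_j+\widetilde G_j^\sim\|_\infty=\gamma_j$. (If $G_j=0$, take $\widetilde G_j=0$.) Lemma 3.3 now provides $G_{j+1}:=G'$ of type $(\tau_{j+1},d_{j+1})$.

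Let $v_j:=4t_j(t_j+1)$. Then $d_{j+1}v_{j+1}=4t_{j+1}(t_{j+1}-1)=4t_j^2-1$, and therefore
$$\gamma_j=v_j\tau_j-v_{j+1}\tau_{j+1}.$$
Stop at $J:=\lfloor\sqrt{2k}\rfloor$. Since $v_J\ge(J+2)(J+4)>2k$, Theorem 2.2 gives $\|G_J\|_\infty\le v_J\tau_J$. Put $F_J:=0$ and define $F_{J-1},\dots,F_0\in\mathcal F_q$ by (3.6). Then
$$\|G-F_0\|_\infty\le\sum_{j<J}\gamma_j+v_J\tau_J=v_0\tau_0=\frac{8(1+d)}{(1-d)^2}\,\sigma .$$

The value $F_0(\infty)=(-\gamma_0+\gamma_1-\cdots\pm\gamma_{J-1})I$ depends only on $\sigma$, $d$ and $k$. The same construction for $-G$ therefore gives a function $F_0^-$ with the same value at infinity. Then $F:=\frac12(F_0-F_0^-)$ vanishes at infinity and obeys the same bound. $\square$

For descriptor systems we arrive at the main result.

**Theorem 3.5.** *Let $S\in\mathbb S^0_{n,p,m}$. Let $q$ be a stable polynomial of degree $r$ whose mismatch with $S_-$ is at most $\delta<1$. Then there is a stable system $\widetilde S$ of order at most $n_++r\min(p,m)$ such that $\mathcal G(\widetilde S)-\mathcal G(S_+)$ is a strictly proper element of $\mathcal F_q$ and*
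$$\|\mathcal G(S)-\mathcal G(\widetilde S)\|_\infty\le\frac{8(1+\delta)}{(1-\delta)^2}\,\sigma_1 .$$
*In particular, for the mirror polynomial of $S_-$ the error is at most $8\sigma_1$. If in addition $\min(p,m)=1$, the order of $\widetilde S$ is at most $n$.*

*Proof.* Lemma 2.6(b) and Theorem 3.4 give a strictly proper $F\in\mathcal F_q$ approximating $\mathcal G(S_-)$ within the stated bound. The block controller or block observer form of $F$ is a stable realization $S_F$ of order $r\min(p,m)$. Take $\widetilde S:=S_+\oplus S_F$. The mirror polynomial has $\delta=0$ and $r\le n_-$. $\square$

**Corollary 3.6.** *Let $q_0$ be the mirror polynomial of $S_-$, and let $\ell\ge2$ be an integer. Then*
$$e_{q_0^\ell}(\mathcal G(S_-))\le\Big(\ell^{1/\ell}+\frac{8(\ell+1)}{(\ell-1)^2}\Big)\sigma_1 .$$

*Proof.* Let $G:=\mathcal G(S_-)\ne0$, $\rho:=\ell^{-1/\ell}$ and $\gamma:=\sigma_1/\rho$. Apply Theorem 3.2 to $G/\gamma$ with $q_0$ and $d=0$. After scaling back, $\widetilde G$ is of type $(\sigma_1,\rho)$ with respect to $q_0$. Hence it is of type $(\sigma_1,1/\ell)$ with respect to $q_0^\ell$. Lemma 3.3 for $q_0^\ell$ bounds the error by $\gamma+e_{q_0^\ell}(G')$, where $G'$ is of type $(\sigma_1/\ell,1/\ell)$. Theorem 3.4 finishes the proof. $\square$

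We do not claim that this rate in $\ell$ is optimal.

### 3.4 Sharpness

**Theorem 3.7.** (a) *For every $c<8$ there is a real antistable system with $p=m=1$, simple poles and transfer function $G$ such that $e_q(G)>c\,\sigma_1(G)$ for its mirror polynomial $q$.*

(b) *Let $0<d<1$ and $c<8(1+d)/(1-d)^2$. Then there are such a system and a stable polynomial $q$ with mismatch less than $d$ and $e_q(G)>c\,\sigma_1(G)$.*

The idea is to add many very lightly damped unstable modes. They hardly change $\sigma_1$. Yet they force the error to grow as long as it is below the claimed constant.

*Proof.* Fix $0<\alpha\le1$ and $d<1$ with $(1-\alpha)/(1+\alpha)<d$. Consider real scalar strictly proper functions $G\neq0$ whose poles $\lambda$ are simple and lie in $\mathbb C_{>0}$. Let $q_G$ be the monic polynomial with the zeros $-\alpha\operatorname{Re}\lambda+\mathrm i\operatorname{Im}\lambda$. Let $\mathcal K$ consist of those $G$ whose minimal realization has mismatch less than $d$ with $q_G$. This class contains $2/(s-1)$. By Theorem 3.5,
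$$\kappa:=\sup_{G\in\mathcal K}\frac{e_{q_G}(G)}{\sigma_1(G)}$$
is finite. We prove
$$\kappa\ge4(1+\alpha)/\alpha^2. \tag{3.8}$$
For $\alpha=1$ this is (a). Letting $\alpha$ decrease to $(1-d)/(1+d)$ gives (b).

*Step 1: adding modes.* Let $G\in\mathcal K$ with $\sigma_1(G)=1$ and minimal realization $(A,B,C)$. Choose a sequence $(\omega_j,a_j)_{j\ge1}$ that is dense in $(0,\infty)\times\{|a|=1\}$ and has distinct $\omega_j$. Put $\omega_{-j}:=-\omega_j$ and $a_{-j}:=\bar a_j$. For fixed $L$ and small $\varepsilon>0$ define the real function
$$G_\varepsilon(s):=G(s)+\sum_{0<|j|\le L}\frac{2\varepsilon a_j}{s-\mathrm i\omega_j-\varepsilon}.$$
In complex coordinates it is realized by appending the diagonal entries $\mathrm i\omega_j+\varepsilon$ to $A$, the entries $\sqrt{2\varepsilon}\,a_j$ to $B$, and the entries $\sqrt{2\varepsilon}$ to $C$. By (2.1) the new diagonal entries of both Gramians equal $1$, and the new off-diagonal entries are $O(\sqrt\varepsilon)$. So the Gramians tend to $\operatorname{diag}(P,I)$ and $\operatorname{diag}(Q,I)$ as $\varepsilon\to0$. In particular $\sigma_1(G_\varepsilon)\to1$.

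The all-pass function belonging to $q_{G_\varepsilon}$ is
$$\Theta_\varepsilon(s)=\Theta(s)\prod_j\frac{s-\mathrm i\omega_j-\alpha\varepsilon}{s-\mathrm i\omega_j+\alpha\varepsilon}.$$
We have $\Theta_\varepsilon(A)\to\Theta(A)$ and $|\Theta_\varepsilon(\mathrm i\omega_j+\varepsilon)|\to(1-\alpha)/(1+\alpha)$. Hence the mismatch tends to the maximum of the old mismatch and $(1-\alpha)/(1+\alpha)$. Thus $G_\varepsilon\in\mathcal K$ for small $\varepsilon$.

*Step 2: passing to the limit.* By the definition of $\kappa$ there are functions
$$F_\varepsilon(s)=F^0_\varepsilon(s)+\sum_j\frac{\varepsilon\,b_{j,\varepsilon}}{s-\mathrm i\omega_j+\alpha\varepsilon},\qquad F^0_\varepsilon\in\mathcal F_{q_G},$$
with $\|G_\varepsilon-F_\varepsilon\|_\infty\le\kappa+o(1)$. In particular $\|F_\varepsilon\|_\infty$ is bounded.

The numbers $M_\varepsilon:=\|F_\varepsilon^0\|_\infty+\sum_j|b_{j,\varepsilon}|$ are bounded too. Otherwise divide by $M_\varepsilon$ and pass to a subsequence along which $M_\varepsilon\to\infty$ and the normalized coefficients converge. Evaluation at imaginary points other than the $\mathrm i\omega_j$ shows $F_\varepsilon^0/M_\varepsilon\to0$. Evaluation at $\mathrm i\omega_j$ then shows $b_{j,\varepsilon}/M_\varepsilon\to0$. This contradicts the normalization.

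So along a subsequence $F^0_\varepsilon\to F^0\in\mathcal F_{q_G}$ and $b_{j,\varepsilon}\to b_j$. Put $X:=G-F^0$. Limits at fixed points of the axis give $\|X\|_\infty\le\kappa$. Limits at $s=\mathrm i\omega_j+\varepsilon\xi$ with $\xi\in\mathrm i\mathbb R$ show that
$$h_j(\xi):=X(\mathrm i\omega_j)+\frac{2a_j}{\xi-1}-\frac{b_j}{\xi+\alpha}$$
satisfies $|h_j|\le\kappa$ on $\mathrm i\mathbb R$.

*Step 3: eliminating $b_j$.* For $y>0$ put $\beta:=2(1+\alpha)/(1+y^2)$. Then
$$\frac{(\alpha+\mathrm iy)h_j(\mathrm iy)-(\alpha-\mathrm iy)h_j(-\mathrm iy)}{2\mathrm iy}=X(\mathrm i\omega_j)-\beta a_j .$$
Consequently
$$|X(\mathrm i\omega_j)-\beta a_j|\le\kappa\sqrt{1+\alpha^2/y^2}\qquad(1\le j\le L). \tag{3.9}$$
The set $\{X\in G+\mathcal F_{q_G};\ \|X\|_\infty\le\kappa\}$ is compact. Letting $L\to\infty$, we find one $X$ in it that satisfies (3.9) for all $j\ge1$. Since $X$ is real and the pairs $(\omega_j,a_j)$ are dense,
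$$e_{q_G}(G)+\beta\le\|X\|_\infty+\beta\le\kappa\Big(1+\frac{\alpha^2}{2y^2}\Big).$$
Taking the supremum over $G$ gives $\beta\le\kappa\alpha^2/(2y^2)$. As $y\to\infty$ this becomes (3.8). $\square$

## 4 Application

### Algorithm

Since $\mathcal F_q$ is a finite-dimensional linear space, the best $F$ can be computed by convex optimization. The proof of Theorem 3.4 gives a direct alternative with the guaranteed bound.

**Input:** $S\in\mathbb S^0_{n,p,m}$ and a stable polynomial $q$ with mismatch $\delta<1$, for example the mirror polynomial.

**Output:** a system $\widetilde S$ as in Theorem 3.5.

1. Decompose $S$ as in Theorem 2.1 and compute $\sigma_1$. If $\sigma_1=0$, return $S_+$. Otherwise pad $G_0:=\mathcal G(S_-)$ to a square function, and let $k$ be its McMillan degree.
2. Compute the numbers (3.7) with $\sigma=\sigma_1$ and $d=\delta$, and set $J:=\lfloor\sqrt{2k}\rfloor$.
3. For $j=0,\dots,J-1$, apply (3.1) to a minimal realization of $G_j/\gamma_j$ and multiply the resulting transfer function by $\gamma_j$. This gives $\widetilde G_j$. Form $G_{j+1}$ and $\Phi_j$ as in Lemma 3.3.
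4. Set $F_J:=0$ and compute $F_j:=-\gamma_jI-\Theta(\Phi_j+F_{j+1})^\sim$ for $j=J-1,\dots,0$.
5. Repeat steps 3 and 4 for $-G_0$ to obtain $F_0^-$. Remove the padding from $\frac12(F_0-F_0^-)$, realize it as $S_F$ and return $S_+\oplus S_F$.

The coordinates constructed in Theorem 3.2 serve only the proof, so no balancing is required. For mirrored poles the levels $\gamma_j/\sigma_1$ are $5,\frac75,\frac35,\frac{11}{35},\dots$, and the full series has sum $8$.

### Examples

**The optimal solution can be nearly unstable.** For $0<\varepsilon<1$ let $G$ be the strictly proper antistable part of
$$U(s)=\Big(\frac{s+1}{s-1}\Big)^2\,\frac{s-\varepsilon}{s+\varepsilon}.$$
The function $f(s)=(s+\varepsilon)/(s+1)^2$ lies in $H_2$, and $Uf$ is orthogonal to $H_2$. Let $X=G-F$ with $F\in RH_\infty$. Then $Xf-Uf\in H_2$, so
$$\|Xf\|_2^2=\|f\|_2^2+\|(X-U)f\|_2^2 .$$
Hence $\sigma_1=1$, and $G-U$ is the only optimal $RH_\infty$-approximation. It has its pole at $-\varepsilon$, although the only pole of $G$ is at $1$. Theorem 3.5 gives an approximation with error at most $8$ and no pole other than $-1$, for every $\varepsilon$.

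**A least-squares fit is not enough.** Let $G(s)=\sum_{j=1}^k2\lambda_j/(s-\lambda_j)$ with $\lambda_j=\Lambda^j$. In the symmetric diagonal realization both Gramians have the entries $2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$. Thus $\sigma_1\to1$ as $\Lambda\to\infty$, while $|G(0)|=2k$. By Theorem 2.1, the $L_2$-optimal element of $\mathcal F_q$ is $F=0$, whose uniform error is at least $2k$. A uniform fit with the poles $-\lambda_j$ has error at most $8\sigma_1$.

### Interpolation modulo an inner function

In the scalar case, Theorem 3.4 gives a counterpart of Vinogradov's theorem [7] without any separation condition and with the best constant. The space in the following statement is $K_{z\theta^2}\cap H^\infty$. It has one dimension more than the space used by Vinogradov.

**Corollary 4.1.** *Let $\theta$ be an inner function on the unit disc and $\varphi\in H^\infty$. Then there is $f\in H^\infty\cap\theta^2\,\overline{H^\infty}$ with*
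$$f-\varphi\in\theta H^\infty,\qquad\|f\|_\infty\le8\|\varphi\|_\infty .$$
*No smaller constant works for all $\theta$ and $\varphi$.*

*Proof.* First let $\theta$ be a finite Blaschke product. After a Cayley transform and up to a unimodular factor, $\theta=\Theta$ for a complex stable polynomial $q$. Let $G$ be the sum of the principal parts of $\varphi/\theta$ in $\mathbb C_{>0}$. Then $\sigma_1(G)\le\|\varphi\|_\infty$ by Nehari's theorem, and $\Theta(A)=0$ for a minimal realization. Take $F$ from Theorem 3.4 and put $f:=\theta(G-F)$. Then $f\in H^\infty$, $f-\varphi\in\theta H^\infty$ and $\|f\|_\infty\le8\|\varphi\|_\infty$. On the boundary, $\theta^2\bar f=\theta G^\sim-\theta F^\sim$, and this lies in $H^\infty$ by Lemma 2.4(a).

For general $\theta$, Carathéodory's theorem gives finite Blaschke products $\theta_n$ converging to $\theta$ pointwise in the disc. They converge in $L_2$ of the circle, because they converge weakly and all norms equal $1$. Write the corresponding solutions as $f_n=\varphi+\theta_n\psi_n=\theta_n^2\overline{\chi_n}$. The sequences $f_n,\psi_n,\chi_n$ are bounded in $H^\infty$, and weak* limits along a subsequence give $f$.

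Finally, take $G$, $q$ and $c$ from Theorem 3.7(a). Let $\theta=\Theta$, and let $\varphi/\theta$ be an optimal error function for $G$, so that $\|\varphi\|_\infty=\sigma_1(G)$. For any admissible $f$, the function $G-f/\theta$ lies in $H^\infty\cap\theta\overline{H^\infty}$, which is the complexification of $\mathcal F_q$. Averaging it with the function that has conjugate coefficients does not increase its distance from the real function $G$. Hence $\|f\|_\infty\ge e_q(G)>c\|\varphi\|_\infty$. $\square$

## Literature

[1] W. N. Anderson, R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26 (1969), 576–594.

[2] T. Bradde, S. Grivet-Talocia, Q. Aumann, I. V. Gosea. A modified AAA algorithm for learning stable reduced-order models from data. arXiv:2312.16978.

[3] K. M. Dyakonov. Interpolation and duality in spaces of pseudocontinuable functions. *Math. Z.* 302 (2022), 1477–1488.

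[4] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39 (1984), 1115–1193.

[5] B. Gustavsen, A. Semlyen. Rational approximation of frequency domain responses by vector fitting. *IEEE Trans. Power Delivery* 14 (1999), 1052–1061.

[6] M. Köhler. Optimal $RH_2$- and $RH_\infty$-approximation of unstable descriptor systems. arXiv:1203.5952.

[7] S. A. Vinogradov. Some remarks on free interpolation by bounded and slowly growing analytic functions. *Zap. Nauchn. Sem. LOMI* 126 (1983), 35–46.
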